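\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}

\title{\bf The Sharp Complexity of Neural Operators for\\ Nonlinear Parabolic Equations in Heterogeneous Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators approximate the solution operators of many nonlinear parabolic equations with a size that is polynomial in the inverse accuracy $\epsilon^{-1}$. In this paper, we determine the optimal size for reaction--diffusion equations in $d$ dimensions whose coefficients are measurable in space and whose nonlinearity is analytic in the unknown. The inputs are either analytic functions or states reached by the equation from arbitrary bounded data. The optimal size is
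\[
\exp\Big(\Theta\big((\log\epsilon^{-1})^{\frac d{2d+1}}\big)\Big),
\]
which is smaller than every power of $\epsilon^{-1}$ and larger than every power of $\log\epsilon^{-1}$. The upper bound is attained by a Picard-type neural operator, although the solutions are in general only H\"older continuous. The lower bound holds for any depth, weights, basis functions and encoder. It applies to Allen--Cahn and Fisher--KPP equations with generic $C^\infty$ coefficients.
\end{abstract}

\section{Introduction}

A neural operator is a surrogate for the solution operator of a partial differential equation (PDE), and the first question about it is how large it must be to reach a given accuracy $\epsilon$. For operators described only by their regularity, the size can be exponential in a power of $\epsilon^{-1}$ \cite{LS}. Furuya, Taniguchi and Okuda \cite{FTO} showed how to avoid this for nonlinear parabolic PDEs by letting the layers carry out Picard's iteration. Their framework allows elliptic operators with measurable coefficients and a free choice of basis functions. It bounds the depth and the number of neurons. The remaining quantity, the rank, is left to depend on how well the basis expands the Green function.

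This paper asks what the complexity is when the basis, and then the whole architecture, is chosen optimally. Two answers suggest themselves. Solutions in rough media have little regularity, which points to a power of $\epsilon^{-1}$. On the other hand, an adapted basis gives exponential convergence for linear equations however rough the medium is, which points to a power of $\log\epsilon^{-1}$. We show that both answers are wrong for analytic nonlinearities, and we find the correct one up to the constant in the exponent.

\subsection{Related works}

The Picard construction of \cite{FTO} has been extended to generalization bounds \cite{TS} and, with polynomial rank, to reaction--diffusion systems \cite{FOW}. Algebraic rates for Fourier neural operators and related architectures are proved in \cite{CSW,Sch}. The paper \cite{Sch} also gives algebraic lower bounds for nonlinearities of finite smoothness, when the weights depend continuously on the nonlinearity. These rates are governed by the Sobolev regularity of the solution. Polylogarithmic size is known for elliptic equations with analytic coefficients \cite{MS}.

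For linear equations with measurable coefficients, exponentially accurate local spaces are constructed in \cite{BH,BL} by iterating an estimate over nested domains. Holomorphic maps nearly preserve algebraic decay of Kolmogorov widths \cite{CD}, whereas abstract examples show that they need not preserve exponential decay \cite{LZ}. We are not aware of an earlier subpolynomial bound for the equations considered here, or of a matching lower bound.

Several of our tools are borrowed. The layers are those of \cite{FTO}. Truncated Taylor series in infinitely many variables are used as in \cite{CD}, and nested domains as in \cite{BH,BL}. Replacing a nonlinear map by its composition operator goes back to Koopman and Carleman and, on holomorphic functions, to Ruelle \cite{Ru}. Lemma \ref{lem:hole} uses the hole-filling method of Morrey and Widman, and its count is the one known for harmonic functions of polynomial growth \cite{CM,Li}. The lower bound uses higher-order linearization, familiar from inverse problems \cite{KLU}, and the counting of sign patterns \cite{Wa,GJ}.

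\subsection{Our results and contributions}

Put
\[
\gamma:=\frac d{2d+1}.
\]
Theorem \ref{thm:upper} gives a neural operator with accuracy $\epsilon$ on $[0,T]$ and size $\exp(C(T+\log\epsilon^{-1})^{\gamma})$. The time $T$ is arbitrary, and no expansion of the Green function is assumed. Theorem \ref{thm:lower} shows that size $\exp(c(\log\epsilon^{-1})^{\gamma})$ is necessary in every open set of smooth coefficients. Thus measurable media cost no more than generic smooth ones on this scale, and exponential convergence fails even for analytic inputs. As a consequence, the optimal decay of the Kolmogorov widths of the solution set is $\exp(-\Theta((\log N)^{2+1/d}))$.

\subsection{Notation}
\begin{itemize}
\item $B_\varrho$ is the open ball in $\R^d$ with center $0$ and radius $\varrho$, and $\T^d=(\R/2\pi\Z)^d$.
\item $\langle\cdot,\cdot\rangle$ is the integral of the product over $D$ or over $(0,T)\times D$.
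\item $H^\infty(\mathbb B)$ is the space of bounded holomorphic functions on a ball $\mathbb B$ of a complex Banach space, with the supremum norm.
\item $d_N(\mathcal K)_X$ is the Kolmogorov width, that is, the infimum of $\sup_{u\in\mathcal K}\operatorname{dist}_X(u,Y)$ over subspaces $Y$ of dimension at most $N$.
\item $C,c>0$ may change from line to line. They never depend on $\epsilon$ or on the integer $m$ used in the proofs.
\end{itemize}

\section{Nonlinear parabolic equations in heterogeneous media}

We study the problem
\begin{equation}\tag{P}\label{P}
\partial_tu+\mathcal Lu=F(x,u)\quad\text{in }(0,T)\times D,\qquad u(0)=u_0,
\end{equation}
in its integral form
\begin{equation}\tag{P'}\label{Pint}
u(t)=S(t)u_0+\int_0^tS(t-\tau)F(\cdot,u(\tau))\,d\tau,\qquad S(t)=e^{-t\mathcal L}.
\end{equation}
Fix $M\ge1$ and write $\Omega_b=\{z\in\C:\operatorname{dist}(z,[-M,M])<b\}$.

\begin{assumption}\label{ass:L}
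$D$ is $\T^d$, or a bounded Lipschitz domain in $\R^d$ with the homogeneous Dirichlet or Neumann condition. The operator is $\mathcal L=-\dv(A\nabla)$, where $A(x)$ is measurable, real and symmetric, and $\Lambda^{-1}I\le A\le\Lambda I$.
\end{assumption}

\begin{assumption}\label{ass:F}
For some $b>0$, the function $F:D\times\Omega_{4b}\to\C$ is bounded, Borel in $x$, holomorphic in $z$, and real for real $z$.
\end{assumption}

Examples are the Allen--Cahn, Fisher--KPP and Nagumo equations with bounded measurable coefficients. We call a real solution \emph{admissible} if it and its initial value are bounded by $M$. Fix $R,\rho,t_0>0$. We use two classes of inputs.
\begin{itemize}
\item The \emph{analytic data} $\U_{\rm an}$ are the initial values of admissible solutions on $[0,T]$ that extend holomorphically, with modulus at most $R$, to the complex $\rho$-neighborhood of $D$. They need not satisfy the boundary condition.
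\item The \emph{evolved states} $\U_{\rm ev}$ are the values $u(0)$ of admissible solutions on $[-t_0,T]$. No regularity of $u(-t_0)$ is required.
\end{itemize}
Let $\U=\U_{\rm an}\cup\U_{\rm ev}$, and let $\Gamma^+:u_0\mapsto u|_{(0,T]\times D}$ be the solution operator on $\U$.

We use the following classical facts.
\begin{enumerate}[(F1)]
\item For $t>0$, the kernel $G(t,x,y)$ of $S(t)$ is nonnegative and has mass at most $1$. It is holomorphic in $t$ and satisfies $|G(t,x,y)|\le C|t|^{-d/2}e^{-c|x-y|^2/|t|}$ for $0<|t|\le1$, $|\arg t|\le\pi/4$ (\cite[Chapter 3]{Da}, \cite[Chapters 6--7]{Ou}). Bounded solutions with bounded sources are continuous in $(0,T]\times D$ \cite[Chapter III]{LSU}.
\item There is $\alpha\in(0,1)$ such that $-\dv(A\nabla v)=g$ in $B_1$ implies $\|v\|_{C^\alpha(B_{1/2})}\le C(\|v\|_{L^2}+\|g\|_{L^\infty})$. If also $v\in H^1_0(B_1)$, then $\|v\|_{L^\infty}\le C\|g\|_{L^\infty}$. Here $\alpha$ and $C$ depend only on $d$ and the ellipticity \cite[Theorems 8.16 and 8.24]{GT}.
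\end{enumerate}
We also need analyticity in time. Its short proof is recalled in Appendix \ref{app:A}.

\begin{proposition}\label{prop:time}
Let $u$ be admissible on $[t_1,T]$, and let $t\in(t_1,T]$. Then $u$ extends to an $L^\infty(D)$-valued holomorphic function on the disc with center $t$ and radius $c\min\{t-t_1,1\}$. The extension takes values in $\Omega_{3b}$ and satisfies $\mathcal Lu=F(\cdot,u)-\partial_tu$.
\end{proposition}

\section{Neural operators and decoders}\label{sec:NO}

We first describe the idea. On a single eigenfunction of $\mathcal L$, the Duhamel integral is a Volterra operator whose $N$-th singular value has order $N^{-1}$. An expansion of the Green function therefore needs polynomial rank. Picard's iteration, however, only has to be accurate at its fixed point. Suppose that $\varphi_1,\dots,\varphi_N$ are orthonormal for a suitable weight $e^{-2\omega t}$, and that their span approximates every \emph{solution}. Put
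\begin{equation}\label{psi}
\psi_i(\tau)=\int_\tau^TS(t-\tau)\varphi_i(t)e^{-2\omega t}\,dt .
\end{equation}
The projection of the Picard map onto this span is
\[
v\longmapsto\sum_i\big(\langle\psi_i(0),u_0\rangle+\langle\psi_i,F(\cdot,v)\rangle\big)\varphi_i .
\]
It is a contraction that nearly fixes the solution, and it has the form of a layer in the following architecture.

\begin{definition}[Neural operator {\cite[Definition 1]{FTO}}]\label{def:NO}
Let $\varphi_i,\psi_i$ $(1\le i\le N)$ be functions of $(t,x)$. A neural operator maps $u_0$ to the scalar function $v^{(L+1)}$ given by
\begin{align*}
v^{(1)}&=\sum_{i,k}C^{(0)}_{ik}\langle\psi_k(0),u_0\rangle\varphi_i+\sum_ib^{(0)}_i\varphi_i,\\
v^{(l+1)}&=\operatorname{ReLU}\Big(W^{(l)}v^{(l)}+\sum_{i,k}C^{(l)}_{ik}\langle\psi_k,v^{(l)}\rangle\varphi_i+b^{(l)}\Big),\qquad 1\le l\le L,
\end{align*}
where the activation is omitted for $l=L$. The function $v^{(l)}$ has $d_l$ components, and the weights are real matrices and vectors of matching sizes. We call $L$ the depth, $H=\sum_{l\le L}d_l$ the number of neurons, and $N$ the rank.
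\end{definition}

The lower bound is proved in a much larger class, in which everything computed from the input alone, or from the point $(t,x)$ alone, is free.

\begin{definition}[Decoder size]\label{def:dec}
An operator $\Gamma$ has decoder size at most $P$ if
\[
\Gamma(u_0)(t,x)=\mathcal N\big(\mathbf c(u_0),\boldsymbol\varphi(t,x)\big).
\]
Here $\mathbf c$ is an arbitrary map into $\R^P$, $\boldsymbol\varphi$ is an arbitrary measurable map into $\R^P$, and $\mathcal N$ is a straight-line program with at most $P$ operations, each of which is $+$, $-$, $\times$ or $\operatorname{ReLU}$.
\end{definition}

A neural operator has decoder size at most $C(N+H)^2$: let $\mathbf c(u_0)$ list the local weights, the biases, and the coefficients of the $\varphi_i$ in every layer. Likewise, DeepONets, PCA-Nets, ReLU Fourier neural operators and models with a ReLU network as decoder have decoder size polynomial in their size.

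\section{Sharp quantitative approximation theorem}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:L} and \ref{ass:F} hold, and let $1\le r,s<\infty$. For $T>0$ and $\epsilon\in(0,1)$, put $\mathfrak n=2+T+\log\epsilon^{-1}$. Then there is a neural operator $\Gamma$ with bounded $\varphi_i,\psi_i$ such that
\[
\sup_{u_0\in\U}\|\Gamma^+(u_0)-\Gamma(u_0)\|_{L^r(0,T;L^s)}\le\epsilon
\]
and
\[
L\le C\mathfrak n^3,\qquad H\le C\mathfrak n^4,\qquad N\le\exp(C\mathfrak n^{\gamma}).
\]
The constant $C$ does not depend on $T$ or $\epsilon$. The conclusion remains true when the integrals in the hidden layers are replaced by a suitable quadrature with at most $\exp(C\mathfrak n^\gamma)$ nodes.
\end{theorem}

By the last sentence, no complexity is hidden in those integrals. An ordinary ReLU network of size $\exp(C\mathfrak n^\gamma)$ maps linear measurements of $u_0$ to the coefficients of the output.

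For the converse, fix an integer $p\ge2$ and consider
\begin{equation}\label{model}
\partial_tu-\Delta u=V(x)u+\beta(x)u^p\quad\text{on }\T^d,\qquad \mathbf q=(V,\beta)\in\mathcal Q:=C^\infty(\T^d;\R)^2 .
\end{equation}
Fix $T$ and either one of the classes $\U_{\rm an}$, $\U_{\rm ev}$. Let $P(\mathbf q,\epsilon)$ be the least decoder size of an operator that approximates $\Gamma^+$ within $\epsilon$ in $L^1((0,T)\times\T^d)$, uniformly on that class.

\begin{theorem}\label{thm:lower}
There is $c=c(d,p,T,t_0)>0$ for which the following statements hold.
\begin{enumerate}[\rm (i)]
\item For every nonempty open set $\mathcal O\subset\mathcal Q$ and all sufficiently small $\epsilon$,
\[
\sup_{\mathbf q\in\mathcal O}P(\mathbf q,\epsilon)\ge\exp\big(c(\log\epsilon^{-1})^\gamma\big).
\]
\item For every $\mathbf q$ in a residual subset of $\mathcal Q$, we have $P(\mathbf q,\epsilon)\ge\exp(c(\log\epsilon^{-1})^\gamma)$ along a sequence $\epsilon\to0$.
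\end{enumerate}
\end{theorem}

The set $\mathcal O$ may be any neighborhood of $(1,-1)$, which is the Allen--Cahn equation for $p=3$ and the Fisher--KPP equation for $p=2$. By the two theorems, the least value $\mathcal C(\epsilon)$ of $N+H$ needed for a generic equation \eqref{model} satisfies
\[
0<\limsup_{\epsilon\to0}\frac{\log\mathcal C(\epsilon)}{(\log\epsilon^{-1})^{d/(2d+1)}}<\infty .
\]

The main step toward Theorem \ref{thm:upper} is the construction of the basis.

\begin{proposition}\label{prop:space}
Suppose that Assumptions \ref{ass:L} and \ref{ass:F} hold. Let $\Phi$ be holomorphic on $\Omega_{4b}$, real on the real axis, and bounded by $1$. For every integer $m\ge C$, there is a space of bounded real Borel functions on $(0,T]\times D$, of dimension at most $(1+T)e^{Cm^d}$, that approximates every $\Phi\circ u$, $u\in\Gamma^+(\U)$, within $\exp(-m^{2d+1}/6)$ in the supremum norm. The constant $C$ does not depend on $T$ or $\Phi$.
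\end{proposition}

An approximation from an $N$-dimensional space has decoder size at most $2N$. Hence Proposition \ref{prop:space} and Theorem \ref{thm:lower} give the following.

\begin{corollary}
Fix $T$. Under Assumptions \ref{ass:L} and \ref{ass:F},
\[
d_N(\Gamma^+(\U))_{L^\infty}\le C\exp\big(-c(\log N)^{2+1/d}\big).
\]
For a generic equation \eqref{model}, the reverse inequality holds with other constants for infinitely many $N$. It holds even in $L^1$, and for each of the two input classes.
\end{corollary}

\begin{proof}[Sketch of the proofs]
Complete proofs are in Appendices \ref{app:B}--\ref{app:D}. Put $\ell=m^d$.

For the upper bound, we can afford to localize to cells of size $e^{-C\ell}$ in both time and space. On such a cell the solution is almost $A$-harmonic in $x$, and it is holomorphic in $t$. Shrinking the cell by the factor $e^{-1/m}$ contracts all but about $m^{d-1}\cdot m=\ell$ directions by a fixed factor. The composition operator of this nonlinear step is therefore within $2e^{-\ell}$ of an operator of rank $e^{C\ell}$. Composition operators are linear, so under iteration the ranks add and the errors multiply. After $m\ell$ steps the cell has shrunk only by $e^{-\ell}$, and the error is $\exp(-cm\ell^2)$.

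For the lower bound, a small oscillating potential makes the linear solution depend on $\ell$ Fourier coefficients of the data in a prescribed way at $e^{c\ell}$ points. The prescribed part has amplitude $e^{-Cm\ell}$. A faster oscillation in $\beta$ multiplies $c\ell$ of these signals together, and diffusion sums the products with arbitrary weights. In this way the solutions encode an arbitrary sign matrix of order $e^{c\ell}$ at amplitude $\exp(-Cm\ell^2)$. A small decoder cannot produce all such matrices.
\end{proof}

\begin{remark}
Some restriction on the inputs is needed in Theorem \ref{thm:upper}. For the heat equation on $\T^d$, the $N$ functionals of the input layer vanish on some $u_0$ with $\|u_0\|_{L^\infty}=1$ in the span of the first $N+1$ eigenfunctions. The inputs $\pm u_0$ have the same output, so the $L^2$ error on the unit ball of $L^\infty$ is at least $cN^{-1/2-1/d}$. The result for $\U_{\rm ev}$ shows that this polynomial cost is confined to an arbitrarily short initial time interval.
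\end{remark}

\begin{remark}
The lower bound is a nonlinear effect. If $\beta=0$, the evolved states lie within $\epsilon$ of the span of $O((\log\epsilon^{-1})^{d/2})$ eigenfunctions, for every bounded $V$.
\end{remark}

\subsection{Approximation of long time solutions}

An algebraic rate combined with Gronwall's inequality gives size $e^{CT}$ on $[0,T]$. Theorem \ref{thm:upper} improves this without any stability assumption on the dynamics.

\begin{corollary}
Suppose in addition that $F(x,M)\le0\le F(x,-M)$. For fixed $\epsilon$ and all $T\ge1$, the neural operator of Theorem \ref{thm:upper} has size at most $\exp(C_\epsilon T^{d/(2d+1)})$, and the input class $\U$ does not depend on $T$.
\end{corollary}

Indeed, by the comparison principle, all data bounded by $M$ generate solutions that are admissible for all time.

\section{Discussion}

Our results show that Picard-type neural operators have optimal size, up to a fixed power, among all architectures covered by Definition \ref{def:dec}. The gain comes from adapting the basis to the solution set.

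The basis depends on the equation, and we do not estimate the cost of computing it or of learning it from data. The lower bound is proved for the family \eqref{model}, and for a single generic equation it is proved along a sequence of accuracies. We do not know whether the dependence on $T$ is optimal. It would also be interesting to find the exponent for the fractional and higher-order operators allowed in \cite{FTO}, since our proof uses that $\mathcal L$ is local and of second order.

\begin{thebibliography}{99}\small
\bibitem{BL} I. Babu\v ska and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.} 9, 2011.
\bibitem{BT} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{BH} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
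\bibitem{CSW} N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320.
\bibitem{CD} A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36, 2016.
\bibitem{CM} T. Colding and W. Minicozzi. Weyl type bounds for harmonic functions. \emph{Invent. Math.} 131, 1998.
\bibitem{Da} E. B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{FOW} T. Furuya, R. Ozawa and J.-N. Wang. Approximation theory of Laplacian-based neural operators for reaction-diffusion system. arXiv:2605.12025.
\bibitem{FTO} T. Furuya, K. Taniguchi and S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151.
\bibitem{GT} D. Gilbarg and N. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
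\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{KLU} Y. Kurylev, M. Lassas and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212, 2018.
\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. AMS, 1968.
\bibitem{LS} S. Lanthaler and A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
\bibitem{Li} P. Li. Harmonic sections of polynomial growth. \emph{Math. Res. Lett.} 4, 1997.
\bibitem{LZ} Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
\bibitem{MS} C. Marcati and C. Schwab. Exponential convergence of deep operator networks for elliptic partial differential equations. \emph{SIAM J. Numer. Anal.} 61, 2023.
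\bibitem{Ou} E. M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem{Pa} A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem{Ru} D. Ruelle. Zeta-functions for expanding maps and Anosov flows. \emph{Invent. Math.} 34, 1976.
\bibitem{Sch} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
\bibitem{TS} K. Taniguchi and S. Sonoda. Generalization error bounds for Picard-type operator learning in nonlinear parabolic PDEs. arXiv:2605.10277.
\bibitem{Wa} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}

\appendix
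\section*{Appendix}

Throughout the appendix, $m$ is a sufficiently large integer, and
\[
\ell=m^d,\qquad n=m\ell^2=m^{2d+1}.
\]

\section{Proof of Proposition \ref{prop:time}}\label{app:A}

Let $u_0$ be real with $|u_0|\le M$. By (F1), $S(t)$ is bounded and holomorphic on $L^\infty$ for $0<|t|<1$, $|\arg t|<\pi/4$, and $S(|t|)u_0$ has values in $[-M,M]$. Cauchy's estimate gives $\|S(t)u_0-S(|t|)u_0\|_{L^\infty}\le b$ in a smaller sector $\Sigma=\{0<|t|<\tau_0,\ |\arg t|<\theta_0\}$. If $\tau_0$ is small, then
\[
u\longmapsto S(t)u_0+t\int_0^1S((1-s)t)F(\cdot,u(st))\,ds
\]
is a contraction on the holomorphic functions $\Sigma\to L^\infty$ within distance $b$ of $S(t)u_0$. By uniqueness, its fixed point extends the solution.

For real $t$, the source is locally Lipschitz in time. Hence $u=(1+\mathcal L)^{-1}(u+F(\cdot,u)-\partial_tu)$ by \cite[Section 4.3]{Pa}, and this identity extends to $\Sigma$ by analyticity. The proposition follows by restarting the solution at time $t-\min\{t-t_1,\tau_0/2\}$.\qed

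\section{Proof of Proposition \ref{prop:space}}\label{app:B}

We prepare two lemmas. Below, $\mathbf a$ runs over the finitely supported multi-indices.

\begin{lemma}\label{lem:count}
Let $w_1,w_2,\ldots\ge1$ satisfy $\#\{i:w_i\le y\}\le C_0y^d$ for $y\ge1$. Then there is a set $\mathcal A$ of at most $e^{C\ell}$ multi-indices, $C=C(C_0,d)$, such that
\[
\sum_{\mathbf a\notin\mathcal A}e^{-\theta\,\mathbf a\cdot w}\le e^{-\theta m\ell}\qquad\text{for all }\theta\ge1/m .
\]
\end{lemma}

\begin{proof}
Summation by parts gives $\sum_ie^{-yw_i}\le Cy^{-d}$ for $y>0$. Thus $Z=\sum_{\mathbf a}e^{-\mathbf a\cdot w/(2m)}$ satisfies
\[
\log Z=\sum_{k\ge1}\frac1k\sum_ie^{-kw_i/(2m)}\le Cm^d .
\]
Let $\mathcal A=\{\mathbf a:e^{-\mathbf a\cdot w/(2m)}\ge e^{-\ell}/Z\}$. Then $\#\mathcal A\le Z^2e^\ell$, and the estimate holds for $\theta=1/m$. The general case follows from $\sum x_i^{\theta m}\le(\sum x_i)^{\theta m}$.
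\end{proof}

A complex $H^1$ function $h$ is called $A$-harmonic if $\dv(A\nabla h)=0$.

\begin{lemma}\label{lem:hole}
Let $0<\delta\le1$. Equip the $A$-harmonic functions modulo constants with the norm $\|\nabla h\|_{L^2}$. For each $y\ge1$, the restriction from $B_1$ to $B_{e^{-\delta}}$ has at most $Cy^{d-1}$ singular values that are at least $e^{-y\delta}$. The constant depends only on $d$ and the ellipticity.
\end{lemma}

\begin{proof}
For $d=1$ the space is one-dimensional, so let $d\ge2$. Restrictions have norm at most $1$, and they are compact by the Caccioppoli inequality and Rellich's theorem. Let $k\ge1$ be an integer.

Suppose first that $k\delta\le1$. Let $E$ and $E'$ be the integrals of $|\nabla h|^2$ over $B_1$ and over the shell $\mathsf S=B_1\setminus B_{e^{-\delta}}$. For $\xi$ in the unit sphere, let $g(\xi)$ be the mean of $h(s\xi)$ over $e^{-\delta}<s<1$. Then $\|\nabla g\|_{L^2}^2\le CE'/\delta$.

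Subtract a constant so that $g$ has mean zero, and require $g$ to be orthogonal to the spherical harmonics of degree less than $k$. This imposes at most $J:=\lceil Ck^{d-1}\rceil$ linear conditions and gives $\|g\|_{L^2}\le k^{-1}\|\nabla g\|_{L^2}$. The function $g^*(x)=|x|^kg(x/|x|)$ therefore satisfies
\[
\int_{B_1}|\nabla g^*|^2\le\frac{CE'}{k\delta},\qquad
\int_{\mathsf S}|h-g^*|^2\le C\delta^2E'+C(k\delta)^2\delta\|g\|_{L^2}^2\le C\delta^2E' .
\]
Let $\chi$ be a radial cutoff that equals $0$ on $B_{e^{-\delta}}$ and $1$ on $\partial B_1$, with $|\nabla\chi|\le C/\delta$. The function $g^*+\chi(h-g^*)$ has the same boundary values as $h$. Dirichlet's principle gives $E\le CE'/(k\delta)$, and so $E-E'\le(1-ck\delta)E$. Hence the $(J+1)$-th singular value is at most $e^{-ck\delta}$.

For general $k$, factor the restriction into restrictions across shells of logarithmic thickness at most $1/k$. Horn's inequality $\prod_{i\le I}s_i(XY)\le\prod_{i\le I}s_i(X)s_i(Y)$ for singular values gives $s_{2J}^{2J}\le e^{-ck\delta J}$. Thus $s_{2J}\le e^{-ck\delta/2}$, and we take $k=\lceil3y/c\rceil$.
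\end{proof}

The proof of the proposition has three steps.

\medskip\noindent{\bf Step 1: one cell.}
Write $\mathsf P_\varrho=\{t\in\C:|t|<\varrho\}\times B_\varrho$. Let $\varrho=e^{-C_1\ell}$, where $C_1=C_1(d,\alpha)$ is large, and fix $z_0\in[-M,M]$. Let $\mathcal S$ be the set of continuous functions $u$ on $\mathsf P_{4\varrho}$ that are holomorphic in $t$, solve $\partial_tu-\dv(A\nabla u)=F(x,u)$ weakly in $x$ for each $t$, and satisfy
\begin{equation}\label{osc}
|u-z_0|\le\varrho^{3\alpha/4}.
\end{equation}

\begin{lemma}\label{lem:cell}
There is a space of dimension at most $e^{C\ell}$, consisting of step functions on $\mathsf P_{\varrho e^{-\ell}/2}$, that approximates every $\Phi\circ u$, $u\in\mathcal S$, uniformly within $2e^{-n/2}$.
\end{lemma}

\begin{proof}
\emph{Rescaling.} Put $q=e^{-1/m}$, $\mu=q^{d+2}$, $\kappa=e^{-2\ell}$ and $I=m\ell$. For $0\le i\le I$, let
\[
\varrho_i=\varrho q^i,\qquad a_i=\varrho^{\alpha/2}\mu^{-i},\qquad A_i(x)=A(\varrho_ix).
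\]
If $C_1$ is large, then $\varrho\le\kappa^3$ and $\varrho\le a_i\le e^{-\ell}$. For $u\in\mathcal S$, the functions $u_i(t,x)=(u(\varrho_it,\varrho_ix)-z_0)/a_i$ satisfy
\begin{equation}\label{resc}
-\dv(A_i\nabla u_i)=\mathcal F_i[u_i],\qquad
\mathcal F_i[w]:=\frac{\varrho_i^2}{a_i}F(\varrho_ix,z_0+a_iw)-\varrho_i\partial_tw .
\end{equation}
Moreover $u_{i+1}=\mathsf Tu_i$, where $(\mathsf Tw)(t,x)=\mu w(qt,qx)$.

\emph{The linear step.} Let $\mathcal H_i$ be the Hilbert space of series $h=\sum_{k\ge0}t^kh_k(x)$, with $h_k$ being $A_i$-harmonic in $B_1$, under the norm
\[
\|h\|^2=\sum_k\big(|h_k(0)|^2+\|\nabla h_k\|_{L^2(B_1)}^2\big).
\]
By (F2) and Poincar\'e's inequality, each summand is uniformly equivalent to $\|h_k\|_{H^1}^2$.

The map $\mathsf T:\mathcal H_i\to\mathcal H_{i+1}$ preserves the powers of $t$, the constants, and the condition $h_k(0)=0$. Its singular values are thus bounded by the numbers $q^{2+k}s$, where $k\ge0$ and $s$ is either $1$ or a singular value from Lemma \ref{lem:hole} with $\delta=1/m$. Write the nonzero ones as $e^{-w_j/m}$. Then $w_j\ge2$, and the hypothesis of Lemma \ref{lem:count} holds uniformly in $i$ and $m$.

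Let $f$ be holomorphic and bounded by $1$ on the unit ball of $\mathcal H_{i+1}$. Expand $f$ in monomials $f_{\mathbf a}z^{\mathbf a}$ in the coordinates given by the left singular vectors. The ball is invariant under rotation of each coordinate, so $|f_{\mathbf a}z^{\mathbf a}|\le1$ on it. If $h$ has coordinates $z$ in the right singular vectors and $\|h\|<1$, then
\begin{equation}\label{taylor}
\Big|f(\mathsf Th)-\sum_{\mathbf a\in\mathcal A}f_{\mathbf a}e^{-\mathbf a\cdot w/m}z^{\mathbf a}\Big|\le e^{-\ell}.
\end{equation}
This follows from Lemma \ref{lem:count} for finitely supported $z$, and then for all $z$ by continuity.

\emph{The nonlinear step.} Let $Y$ be the space of bounded continuous functions on $\mathsf P_1$ that are holomorphic in $t$. Let $\mathbb B_i$ be the open unit ball of $\mathcal H_i\times Y$ in the maximum norm. We say that $(h,y)\in\mathbb B_i$ \emph{represents} $w=h+\kappa y$. By (F2) and Cauchy's estimate, $|w|+|\partial_tw|\le m^C$ on $\mathsf P_{\sqrt q}$. There $\mathcal F_i[w]$ is well defined, bounded by $m^C\varrho\le\kappa^2$, and holomorphic in $(h,y)$.

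For $|t|<\sqrt q$, let $v(t)\in H^1_0(B_{\sqrt q})$ solve $-\dv(A_i\nabla v)=\mathcal F_i[w]$. By (F2), $v$ is continuous and $|v|\le C\kappa^2$. Let $\Pi$ be the orthogonal projection of $L^2(B_{\sqrt q})$ onto the closed subspace of locally $A_i$-harmonic functions. Define the holomorphic map
\[
\Psi_i(h,y)=\big(\mathsf Th+\mathsf T\Pi(\kappa y-v),\ \kappa^{-1}\mathsf Tv\big).
\]
The Caccioppoli inequality and (F2) give
\begin{equation}\label{close}
\|\Psi_i(h,y)-(\mathsf Th,0)\|\le m^C\kappa .
\end{equation}
Since $\|\mathsf T\|\le q^2$ on $\mathcal H_i$, it follows that $\Psi_i(\mathbb B_i)\subset q\mathbb B_{i+1}$.

Suppose that $(h,y)$ represents $u_i$. Then $\kappa y-v=(u_i-v)-h$ is $A_i$-harmonic by \eqref{resc}, so $\Pi$ fixes it. Therefore $\Psi_i(h,y)$ represents $u_{i+1}$. The function $u_i$ with $i=0$ has a representative $\mathbf x(u)\in\mathbb B_0$. To see this, solve the same Dirichlet problem on $B_2$, and take $h=u_i-v$ and $y=v/\kappa$. By \eqref{osc}, both have norm less than $1$.

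\emph{Composition operators.} Define $\mathsf C_i:H^\infty(\mathbb B_{i+1})\to H^\infty(\mathbb B_i)$ by $\mathsf C_if=f\circ\Psi_i$. A function of norm at most $1$ is $2m$-Lipschitz on $q\mathbb B_{i+1}$. By \eqref{taylor} and \eqref{close}, $\mathsf C_i$ is the sum of an operator of rank at most $e^{C\ell}$ and an operator $\mathsf E_i$ of norm at most $2e^{-\ell}$. By telescoping,
\[
\operatorname{rank}(\mathsf C_0\cdots\mathsf C_{I-1}-\mathsf E_0\cdots\mathsf E_{I-1})\le Ie^{C\ell},\qquad
\|\mathsf E_0\cdots\mathsf E_{I-1}\|\le(2e^{-\ell})^{m\ell}\le e^{-n/2}.
\]
Let $(f_k)$ be a basis of the range of this difference. For $(t,x)\in\mathsf P_{1/2}$, the function $(h,y)\mapsto\Phi(z_0+a_I(h+\kappa y)(t,x))$ belongs to the unit ball of $H^\infty(\mathbb B_I)$. Apply $\mathsf C_0\cdots\mathsf C_{I-1}$ to it and evaluate at $\mathbf x(u)$. This gives numbers $g_k(t,x)$, independent of $u$, such that
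\[
\Big|\Phi(u(\varrho_It,\varrho_Ix))-\sum_kf_k(\mathbf x(u))\,g_k(t,x)\Big|\le e^{-n/2}.
\]
Finally, $\mathcal S$ is equicontinuous on $\mathsf P_\varrho$ by (F2) and Cauchy's estimate. We may thus freeze all the $g_k$ at one point of each piece of a sufficiently fine partition, with an additional error of at most $e^{-n/2}$.
\end{proof}

\noindent{\bf Step 2: covering.}
Near $\partial D$, we flatten the boundary by finitely many maps $(x',x_d)\mapsto(x',x_d-\phi(x'))$ in rotated coordinates, with $\phi$ Lipschitz. These maps have Jacobian $1$. We then reflect $u$, oddly in the Dirichlet case and evenly in the Neumann case. The result solves an interior equation of the same type. After an odd reflection its nonlinearity is $-F(x,-z)$. We take $\alpha$ small enough for all these charts.

Put $\tau=e^{-4\ell}$. Consider times in $[\tau,T]$ for $\U_{\rm an}$ and in $[0,T]$ for $\U_{\rm ev}$. By Proposition \ref{prop:time}, $u$ is holomorphic with $|\partial_tu|\le C/\tau$ on a disc of radius $c\tau$ around each such time. By (F2), its oscillation on a translate of $\mathsf P_{4\varrho}$ is at most $C\varrho^\alpha/\tau$. If $C_1$ is large, \eqref{osc} therefore holds for some $z_0$ in a grid of $[-M,M]$ with spacing $\varrho$.

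The region is covered by $(1+T)e^{C\ell}$ translates of $\mathsf P_{\varrho e^{-\ell}/2}$. We make them disjoint, and add up the real and imaginary parts of the spaces of Lemma \ref{lem:cell} over all cells and all $z_0$ in the grid. This gives the required space on this region.

\medskip\noindent{\bf Step 3: the initial layer.}
It remains to treat $u_0\in\U_{\rm an}$ and $0<t\le\tau$. Put $h=e^{-\ell}$, so that $\tau=h^4$. Cover $D$ by $e^{C\ell}$ balls $B(x_0,h)$ with $x_0\in D$. Choose $z_0$ in a grid of $[-M,M]$ such that $|u_0(x_0)-z_0|\le h$. For $k\in\Z_{\ge0}^d$, let $s_k=h^{(1+|k|)/5}$. For $z$ in the open unit ball of the bounded complex sequences, let $u^z$ be the solution with data
\[
z_0+\mathbf 1_{B(x_0,2h)}(x)\sum_kz_ks_k\Big(\frac{x-x_0}{2h}\Big)^k .
\]
Since $\sum s_k$ and $\tau$ are small, Picard's iteration shows that $u^z$ exists on $(0,\tau]$, has values in $\Omega_{3b}$, and is holomorphic in $z$. The Taylor coefficients of $z\mapsto\Phi\circ u^z$ are continuous functions bounded by $1$. By Lemma \ref{lem:count} with $w_k=1+|k|$ and $\theta=\ell/5$, a fixed set of $e^{C\ell}$ of them spans a space that approximates $\Phi\circ u^z$ within $e^{-n/5}$ whenever $|z_k|\le s_k$ for all $k$.

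The $k$-th Taylor coefficient of $u_0$ in the variable $(x-x_0)/(2h)$ is at most $R(Ch)^{|k|}\le s_k^2$ for $k\ne0$. Hence there is such a $z$ with $u^z(0)=u_0$ on $B(x_0,2h)\cap D$. By (F1), $\int G(t,x,y)e^{|x-y|/h^2}dy\le C$ for $t\le h^4$. Gronwall's inequality applied to $\sup_xe^{-|x-x_0|/h^2}|u-u^z|$ now gives $|u-u^z|\le Ce^{-1/h}$ on $(0,\tau]\times(B(x_0,h)\cap D)$. This is much smaller than $e^{-n}$. Adding up over the balls and the values $z_0$, as in Step 2, completes the proof.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:C}

Let $\delta=e^{-C_2\mathfrak n}$, where $C_2$ is fixed at the end. Write $[z]=\max\{-M,\min\{z,M\}\}$ and $\bar F(x,z)=F(x,[z])$.

\medskip\noindent{\bf Step 1: the basis.}
Truncating the Chebyshev series of $F(x,\cdot)$ gives an integer $1\le K\le C\mathfrak n$ and Borel functions $F_k$ with $|F_k|\le C^K$ such that
\begin{equation}\label{cheb}
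\Big|\bar F(x,z)-\sum_{k=0}^KF_k(x)([z]/M)^k\Big|\le\delta\qquad(z\in\R).
\end{equation}
Apply Proposition \ref{prop:space} to the normalized monomials of degree at most $K$, with $n$ a large multiple of $\mathfrak n$. Adding the resulting spaces and their products with the $F_k$, we obtain a space $X$ with $\dim X\le\exp(C\mathfrak n^\gamma)$ and the following property. For every $u\in\Gamma^+(\U)$ there are $v,g\in X$ with
\begin{equation}\label{vg}
\sup|u-v|+\sup|F(\cdot,u)-g|\le C\delta .
\end{equation}

Let $\omega=2\operatorname{Lip}_z\bar F+1$ and $d\nu=e^{-2\omega t}dt\,dx$. The mass of $\nu$ is bounded independently of $T$. By Young's inequality, the Duhamel operator $\mathcal Df(t)=\int_0^tS(t-\tau)f(\tau)d\tau$ has norm at most $1/\omega$ on $L^2(\nu)$. Choose $\varphi_i\in X$ forming an orthonormal basis of the image of $X$ in $L^2(\nu)$. Define $\psi_i$ by \eqref{psi}, and put $\tilde\psi_i=e^{2\omega t}\psi_i=\mathcal D^*\varphi_i$.

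Let $\nu'$ be any positive measure that induces the same inner product as $\nu$ on $Z=\operatorname{span}\{1,X,\tilde\psi_i\}$. We may take $\nu'=\nu$. We may also take a measure with at most $(\dim Z)^2$ atoms. Indeed, by Tchakaloff's theorem \cite{BT}, the integrals of $k$ integrable functions are reproduced by a positive measure with at most $k$ atoms. The second choice gives the last assertion of the theorem.

\medskip\noindent{\bf Step 2: the iteration.}
On coefficient vectors, define
\[
\Xi(c)_i=\langle\psi_i(0),u_0\rangle+\int\tilde\psi_i\,\bar F\Big(\cdot,\sum_kc_k\varphi_k\Big)d\nu' .
\]
The Gram matrices of $(\varphi_i)$ and of $(\tilde\psi_i)$ are the same for $\nu'$ as for $\nu$. So $c\mapsto\sum c_k\varphi_k$ is an isometry into $L^2(\nu')$, and $f\mapsto(\int\tilde\psi_if\,d\nu')_i$ has norm at most $1/\omega$. Thus $\Xi$ is a $\frac12$-contraction.

Let $c_i^*=\int\varphi_iu\,d\nu$. By \eqref{Pint},
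\[
c_i^*=\langle\psi_i(0),u_0\rangle+\int\tilde\psi_iF(\cdot,u)\,d\nu .
\]
The function $\sum c_k^*\varphi_k-v\in X$ has norm at most $C\delta$ in $L^2(\nu)$, and hence in $L^2(\nu')$. By \eqref{vg}, $\bar F(\cdot,\sum c_k^*\varphi_k)$ is within $C\delta$ of $g$ in $L^2(\nu')$. Since $\int\tilde\psi_ig\,d\nu'=\int\tilde\psi_ig\,d\nu$, we conclude that $|\Xi(c^*)-c^*|\le C\delta$.

\medskip\noindent{\bf Step 3: the network.}
A ReLU network with $O(\log\eta^{-1})$ layers and neurons multiplies two bounded numbers with error $\eta$ \cite[Proposition 3]{Ya}. By $K$ successive multiplications, a network of depth $C\mathfrak n^2$ with $C\mathfrak n^3$ neurons computes all the powers in \eqref{cheb} so accurately that the sum changes by at most $\delta$. Replacing $\bar F$ by this approximation changes $\Xi$ by at most $C\delta$, uniformly in $c$. After $C\mathfrak n$ iterations from $0$, we obtain a vector $c$ with $|c-c^*|\le C\delta$. Put $\Gamma(u_0)=[\sum c_k\varphi_k]$.

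This is a neural operator. Its test functions are the $\psi_i$ and the $F_k\psi_i$, and the output of the input layer is carried along by the identity $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$. It has $N\le(K+2)\dim X$, $L\le C\mathfrak n^3$ and $H\le C\mathfrak n^4$.

The error is at most $2M$ pointwise and at most $Ce^{\omega T}\delta$ in $L^2((0,T)\times D)$. Its norm in $L^r(0,T;L^s)$ is therefore at most $C(1+T)(e^{\omega T}\delta)^{2/\max\{r,s,2\}}$. This is less than $\epsilon$ if $C_2$ is large.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:D}

The letters introduced below are local to this appendix. For a function on $\T^d$, $\|\cdot\|$ denotes the sum of the moduli of its Fourier coefficients. This norm is submultiplicative.

Let $\mathcal K=\{1,\dots,m\}^d$. Let $r=1+j(p-1)$ be the largest integer of this form with $r\le\ell/32$, and put
\[
N=16^r,\qquad\lambda=N^{10},\qquad Q=2dm+4,\qquad K=10Qr,\qquad\sigma=\lambda^{-3Q}.
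\]
As $m\to\infty$, we have
\[
\log\lambda^K\asymp n,\qquad\lambda^Q=16^K,\qquad m^{Cm}=\lambda^{o(Q)},\qquad K^{CK}=\lambda^{o(K)}.
\]
There are at least $32^r$ subsets $J\subset\mathcal K$ with $r$ elements. The pair $(\sum_{k\in J}k,\sum_{k\in J}|k|^2)$ takes only $m^C$ values. We may therefore fix a family $\mathcal J$ of $N$ such subsets on which this pair has a common value $(k_*,E)$. Note that $E\le drm^2\le Cn$. Put $x_l=(2\pi l/N)e_1$ for $0\le l<N$. We also label these $N$ points as $y_J$, $J\in\mathcal J$.

Let $\mathcal G_m$ be the set of real trigonometric polynomials $g$ with frequencies in $[-m,m]^d$ and $\|g\|\le m^{-m}$. Write $u[\mathbf q,g]$ for the solution of \eqref{model} with data $g$. Suppose that the possibly complex coefficients stay in a fixed bounded subset of $L^\infty$, and that $|g|\le m^{-m}$. Then, for large $m$, the solution exists on $[0,t_0+T]$, is holomorphic in $(\mathbf q,g)$, and tends to $0$ uniformly as $m\to\infty$. This follows from Picard's iteration and Gronwall's inequality. In particular, for real $\mathbf q$ and $g\in\mathcal G_m$,
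\begin{equation}\label{inputs}
g\in\U_{\rm an}\qquad\text{and}\qquad u[\mathbf q,g](t_0)\in\U_{\rm ev}.
\end{equation}
Let $\mathcal I=(0,T)$ for analytic data and $\mathcal I=(t_0,t_0+T)$ for evolved states. Let $t_*$ be the midpoint of $\mathcal I$.

\medskip\noindent{\bf Step 1: the potential.}
For $k\in\mathcal K$ and $\nu\in\Z^d$ with $\nu_1\ge1$, put $D_k(\nu)=|k+\lambda\nu|^2-|k|^2\ge1$. We regard $D_k$ as a Fourier multiplier. If $W$ has only such frequencies and $\|W\|\le1/2$, put
\[
b_k=\sum_{i\ge0}(D_k^{-1}W)^i1,\qquad b_J=\prod_{k\in J}b_k .
\]
Thus $e^{\ii k\cdot x}b_k(\lambda x)$ is an eigenfunction of $-\Delta-W(\lambda x)$ with eigenvalue $|k|^2$.

\begin{lemma}\label{lem:W}
There is a complex trigonometric polynomial $W$ with $\|W\|\le\lambda^{-Q}$, whose frequencies satisfy $\nu_1\ge1$ and $|\nu|\le N^2$, such that
\[
b_k(y_J)=1+\sigma\mathbf 1_{k\in J}\qquad(k\in\mathcal K,\ J\in\mathcal J).
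\]
Consequently, the matrix $\mathsf B=(b_J(y_{J'}))_{J,J'}$ is real symmetric and $\mathsf B\ge\lambda^{-0.3K}\operatorname{Id}$.
\end{lemma}

\begin{proof}
For $1\le a\le N$, let $\Xi_a=ae_1+N\{0,\dots,2Q\}^d$. We claim that
\begin{equation}\label{dual}
\max_{\nu\in\Xi_a}\Big|\sum_k\frac{c_k}{D_k(\nu)}\Big|\ge\lambda^{-0.8Q}\qquad\text{whenever }\sum_k|c_k|=1 .
\end{equation}
Expand $1/D_k(\nu)=(\lambda^2|\nu|^2+2\lambda\nu\cdot k)^{-1}$ in a geometric series. The sum in \eqref{dual} becomes $|\nu|^{-2Q}\mathfrak p(\nu)+O(m^{Cm}\lambda^{-Q})$, where
\[
\mathfrak p(\nu)=\sum_{i<Q}(-2)^i\lambda^{-i-2}|\nu|^{2(Q-1-i)}\sum_kc_k(\nu\cdot k)^i .
\]
Some $|c_k|$ is at least $m^{-d}$. The Lagrange polynomials of the grid $\mathcal K$ have coefficients at most $m^{Cm}$. Hence $|\sum_kc_kk^{\mathbf a}|\ge m^{-Cm}$ for some $\mathbf a\in\{0,\dots,m-1\}^d$.

The terms of $\mathfrak p$ are homogeneous of distinct degrees. The one with $i=|\mathbf a|\le Q/2-2$ shows that $\sup_{B_1}|\mathfrak p|\ge m^{-Cm}\lambda^{-Q/2}$. The Lagrange polynomials of $\Xi_a$ are bounded by $m^{Cm}$ on $B_1$, so a bound of the same form holds at some $\nu\in\Xi_a$. There $|\nu|^{2Q}\le m^{Cm}\lambda^{0.2Q}$, and \eqref{dual} follows.

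By duality, the map $(\widehat W(\nu))_{\nu\in\Xi_a}\mapsto(\sum_{\nu\in\Xi_a}\widehat W(\nu)/D_k(\nu))_k$ has a linear right inverse of norm at most $m^d\lambda^{0.8Q}$, from the maximum norm to $\|\cdot\|$. We have $e^{\ii\nu\cdot x_l}=e^{2\pi\ii al/N}$ on $\Xi_a$. After a discrete Fourier transform in $a$, we see that $W\mapsto((D_k^{-1}W)(y_J))_{k,J}$ has a linear right inverse $\mathsf R$ of norm at most $\lambda^Q$, with frequencies in $\bigcup_a\Xi_a$.

For $W=\mathsf Rz$, the required equations read $z+\mathsf r(z)=\sigma(\mathbf 1_{k\in J})_{k,J}$, where $\mathsf r$ is continuous. On $|z|_\infty\le2\sigma$ we have $|\mathsf r(z)|_\infty\le2\|W\|^2\le8\sigma^2\lambda^{2Q}\le\sigma$. Brouwer's theorem gives a solution with $\|W\|\le2\sigma\lambda^Q\le\lambda^{-Q}$.

Finally,
\[
b_J(y_{J'})=(1+\sigma)^{|J\cap J'|}=\sum_{I\subset\mathcal K}\sigma^{|I|}\mathbf 1_{I\subset J}\mathbf 1_{I\subset J'} .
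\]
Each term is positive semidefinite, and those with $|I|=r$ add up to $\sigma^r\operatorname{Id}=\lambda^{-0.3K}\operatorname{Id}$.
\end{proof}

We fix this $W$. In a product of at most $r+1$ series dominated by $\sum_i\|W\|^i$, the terms of total order greater than $K$ in $W$ have total norm at most
\begin{equation}\label{tail}
2^{r+1}(2\|W\|)^K\le\lambda^{-K}.
\end{equation}

\noindent{\bf Step 2: an arbitrary matrix.}
Let $\mathcal T$ be the span of the exponentials with frequencies $-k_*+se_1+\lambda\nu$, where $s\in[N,N^2]$ is an integer and $|\nu|\le N^3$. Let $\mathsf G$ be the multiplier $(|\xi|^2-E)^{-1}$. For $\theta\in\mathcal T$, put
\[
U_J[\theta]=\sum_{i\ge0}\big(\mathsf G\,W(\lambda\cdot)\big)^i\,\mathsf G\big[\theta\,e^{\ii k_*\cdot x}b_J(\lambda\cdot)\big].
\]
Here $\mathsf G$ acts only on frequencies of modulus at least $N$, where it is bounded by $1$.

\begin{lemma}\label{lem:theta}
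For every sign matrix $(\omega_{J,l})\in\{\pm1\}^{N\times N}$, there is $\theta\in\mathcal T$ with $\|\theta\|\le1$ and $U_J[\theta](x_l)=\lambda^{-K/2}\omega_{J,l}$ for all $J$ and $l$.
\end{lemma}

\begin{proof}
Let $\chi_{J'}(y)=\sum_{|\nu|\le N^3}e^{\ii\nu\cdot(y-y_{J'})}$, so that $\|\chi_{J'}\|\le\lambda^d$. Consider first $\theta=e^{-\ii k_*\cdot x+\ii sx\cdot e_1}\chi_{J'}(\lambda x)$. Since $\lambda x_l\in2\pi\Z^d$,
\[
U_J[\theta](x_l)=e^{2\pi\ii sl/N}\mu(s),\qquad \mu(s)=\Big[\sum_{i\ge0}(\mathsf G_sW)^i\mathsf G_s(\chi_{J'}b_J)\Big](0),
\]
where $\mathsf G_s$ has the symbol $(s^2+2s\lambda\nu_1+\lambda^2|\nu|^2-E)^{-1}$.

Write $\mathsf G_s=(s^2-E)^{-1}\Pi_0+\mathsf G_s'$, where $\Pi_0$ takes the mean. The operator $\mathsf G'_s$ is holomorphic and bounded by $1$ for complex $|s|\le\lambda/4$. Multiplication by $W$ strictly increases $\nu_1$, so $\Pi_0$ occurs at most once in any nonzero term. Hence
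\[
\mu(s)=h(s)+\frac{f(s)\,\Pi_0(\chi_{J'}b^*_sb_J)}{s^2-E},\qquad
f(s)=\Big[\sum_i(\mathsf G_s'W)^i1\Big](0),\qquad b_s^*=\sum_i({\mathsf G_s'}^{\!\top}W)^i1 .
\]
Here ${\mathsf G'_s}^{\!\top}$ is the multiplier with the reflected symbol, and $h$ is holomorphic and bounded by $4\lambda^d$ on $|s|\le\lambda/4$. The terms of $b_s^*b_J$ of order at most $K$ in $W$ have frequencies at most $KN^2\le N^3$. By \eqref{tail},
\[
\mu(s)=h(s)+\frac{1+e_{J'}(s)}{s^2-E}\,b_J(y_{J'})+O(\lambda^{-K}),
\]
where $e_{J'}(s)=f(s)b_s^*(y_{J'})-1=O(\lambda^{-Q})$ does not depend on $J$.

We remove $h$ by a finite difference. For $N\le s<2N$, let
\[
\theta_{s,J'}=(1-e^{\ii Nx\cdot e_1})^Ke^{-\ii k_*\cdot x+\ii sx\cdot e_1}\chi_{J'}(\lambda x)\in\mathcal T .
\]
Then $U_J[\theta_{s,J'}](x_l)=e^{2\pi\ii sl/N}\mathsf M_s(J,J')$, where $\mathsf M_s(J,J')=\sum_{i=0}^K(-1)^i\binom Ki\mu(s+iN)$. By Cauchy's estimate, the contribution of $h$ is at most $4\lambda^dK!\,(8N/\lambda)^K\le\lambda^{-0.8K}$. On the other hand,
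\[
\sum_{i=0}^K\frac{(-1)^i\binom Ki}{(s+iN)^2-E}=\int_0^\infty e^{-s\tau}(1-e^{-N\tau})^K\,\frac{\sinh(\sqrt E\tau)}{\sqrt E}\,d\tau\ge e^{-4}N^{-2}2^{-K},
\]
as one sees by restricting the integral to $1/N\le\tau\le2/N$. The terms $e_{J'}$ change this sum by $O(2^K\lambda^{-Q})=O(8^{-K})$.

Thus, up to an entrywise error $\lambda^{-0.7K}$, the matrix $\mathsf M_s$ is $\mathsf B$ times a diagonal matrix whose entries have modulus at least $\lambda^{-Q}$. By Lemma \ref{lem:W}, its least singular value is at least $\lambda^{-0.4K}$. Inverting the discrete Fourier transform in $s$ and then each $\mathsf M_s$, we obtain the required combination $\theta$ of the $\theta_{s,J'}$. Its norm is at most $N^2\lambda^{-0.1K}2^K\lambda^d\le1$.
\end{proof}

\noindent{\bf Step 3: realization by the equation.}
Let $\theta\in\mathcal T$ with $\|\theta\|\le1$, and let $\zeta\ge\lambda^3$ be an integer. Consider \eqref{model} with
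\begin{equation}\label{family}
V=\tau_3W(\lambda x),\qquad\beta=\tau_1e^{\ii\zeta x\cdot e_1}+\tau_2e^{-\ii(j-1)\zeta x\cdot e_1}\theta(x),\qquad g=\sum_{k\in J}a_ke^{\ii k\cdot x}.
\end{equation}
Let $Z_{J,\zeta}(x)$ be the sum of the Taylor coefficients of $u(t_*,x)$ belonging to the monomials
\[
\tau_1^{j-1}\tau_2\tau_3^i\prod_{k\in J}a_k,\qquad 0\le i\le K.
\]

\begin{lemma}\label{lem:tree}
There are numbers $w_1,\dots,w_K$, independent of $J$ and $\theta$, such that $\sum|w_i|\le e^{Cn}$ and
\[
\sup_x\Big|\sum_{i=1}^Kw_iZ_{J,i\lambda^4}(x)-U_J[\theta](x)\Big|\le\lambda^{-0.9K}.
\]
\end{lemma}

\begin{proof}
\emph{Trees.} Iterating Duhamel's formula expresses $Z_{J,\zeta}$ as a finite sum over ordered rooted trees. Each tree has $r$ leaves, labeled bijectively by $J$. It has $j$ vertices with $p$ children, exactly one of which is marked, and at most $K$ vertices with one child. The number of such trees is at most $4^{r+j+K}r!\,j=\lambda^{o(K)}$.

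A leaf $k$ carries the frequency $k$. An unmarked $p$-ary vertex carries $\zeta e_1$. The marked vertex carries $-(j-1)\zeta e_1$ plus a frequency of $\theta$. A unary vertex carries a frequency of $W(\lambda\cdot)$. We sum over these choices with the products of the Fourier coefficients as weights. For each tree, the moduli of the weights add up to at most $1$.

For a vertex $v$, let $\xi_v$ be the sum of the frequencies in the subtree rooted at $v$, and let $E_v$ be the sum of $|k|^2$ over the leaves of that subtree. A term of the sum is its weight times $e^{\ii\xi_{\rm root}\cdot x}I_{\rm root}(t_*)$. Here $I_v(t)=e^{-E_vt}$ at a leaf, and otherwise
\[
I_v(t)=\int_0^te^{-|\xi_v|^2(t-\tau)}\prod_{v'\text{ child of }v}I_{v'}(\tau)\,d\tau .
\]
There are three kinds of internal vertices $v$.
\begin{enumerate}[(a)]
\item The subtree has no $p$-ary vertex. Then $\xi_v=k+\lambda\nu$ with $\nu_1\ge1$.
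\item The subtree has all $j$ of the $p$-ary vertices. Then $\xi_v\in se_1+\lambda\Z^d$ with $N\le s\le N^2$.
\item Otherwise $\xi_v=c_v\zeta e_1+\xi'_v$, where $c_v$ is an integer with $1\le|c_v|<j$, and $\xi_v'$ is independent of $\zeta$ with $|\xi_v'|\le\lambda^2$.
\end{enumerate}
In every case $|\xi_v|\ge N$. Let $A_v$ be the product of $(|\xi_{v'}|^2-E_{v'})^{-1}$ over the internal vertices $v'$ of the subtree. By induction,
\[
|I_v|\le1,\qquad|A_v|\le1,\qquad|I_v(t)-A_ve^{-E_vt}|\le e^{-Nt}.
\]
Indeed, the errors of the children contribute at most $pe^{-Nt}/(N^2-N)$, and the lower limit of integration contributes at most $e^{-N^2t}/(N^2-E)$.

Let $\mathcal R(\zeta)$ be the same weighted sum with $I_{\rm root}(t_*)$ replaced by $\zeta^{2(j-1)}A_{\rm root}$. For $\zeta\le K\lambda^4$, we have shown that
\begin{equation}\label{static}
|\zeta^{2(j-1)}e^{Et_*}Z_{J,\zeta}(x)-\mathcal R(\zeta)|\le e^{Cn-Nt_*}\le\lambda^{-2K}.
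\end{equation}

\emph{The limit $\zeta\to\infty$.} The function $\mathcal R$ is rational in $\zeta$, since $\xi_{\rm root}$ does not depend on $\zeta$. For complex $|\zeta|\ge\lambda^3$, the denominator at a vertex of kind (c) is $c_v^2\zeta^2(1+O(\lambda^{-1}))$. All $p$-ary vertices except the highest are of kind (c). So $\mathcal R$ is holomorphic on $|\zeta|\ge\lambda^3$, including at infinity, and is bounded there by $\lambda^{o(K)}$.

At infinity, only the trees without unary vertices of kind (c) survive. In these, the unary vertices of kind (a) produce the series $b_k$, and the vertices of kind (b) produce the series defining $U_J[\theta]$. The whole expression is truncated at total order $K$ in $W$. By \eqref{tail},
\[
\mathcal R(\infty)=c_*\big(U_J[\theta](x)+O(\lambda^{-K})\big),\qquad c_*=\sum\ \prod_{v\text{ of kind (c)}}c_v^{-2}.
\]
The last sum runs over the trees without unary vertices. All its terms are positive, so $c_*\ge j^{-2j}$. It does not depend on $J$ or $\theta$.

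\emph{Extrapolation.} At the points $\zeta=i\lambda^4$, $1\le i\le K$, the function $\mathcal R$ differs from its Taylor polynomial of degree $K-1$ in $1/\zeta$ by at most $\lambda^{-K+o(K)}$. The Lagrange weights for evaluating such a polynomial at $1/\zeta=0$ are $\prod_{i'\ne i}i/(i-i')$, which are bounded by $K^K$. Multiplying them by $(i\lambda^4)^{2(j-1)}e^{Et_*}/c_*$ and using \eqref{static} proves the lemma.
\end{proof}

\noindent{\bf Step 4: real coefficients in a given open set.}
After shrinking $\mathcal O$, we may assume that it is bounded in $L^\infty$.

\begin{lemma}\label{lem:real}
Let $m\ge m_0(\mathcal O)$. For every sign matrix $\omega$, there are $\mathbf q_i\in\mathcal O$, $g_{i,J}\in\mathcal G_m$ and $w_i\in\R$, where $i$ takes at most $2^rm^C$ values, such that $\sum|w_i|\le e^{Cn}$ and
\begin{equation}\label{shatter}
\Big|\sum_iw_i\,u[\mathbf q_i,g_{i,J}](t_*,x_l)-\omega_{J,l}\Big|\le\frac12\qquad\text{for all }J,l .
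\end{equation}
The constant $C$ does not depend on $\mathcal O$.
\end{lemma}

\begin{proof}
Take $\theta$ from Lemma \ref{lem:theta}. By Lemma \ref{lem:tree}, it suffices to approximate each $Z_{J,i\lambda^4}$ within $e^{-C'n}$, for a given large $C'$, by a combination of the stated kind. Complex weights are allowed, because we can take real parts at the end.

In \eqref{family}, put
\[
a_k=\pm\lambda^{-m}z_0,\qquad\tau_1=\lambda^{-m}z_1,\qquad\tau_2=\lambda^{-m}z_2,\qquad\tau_3=z_3 .
\]
The solution is holomorphic and bounded by $1$ for $|z_0|,\dots,|z_3|\le2$. A discrete Fourier sum over the $K'$-th roots of unity in these four variables recovers the coefficient of $z_0^rz_1^{j-1}z_2z_3^i$ with error $C2^{-K'}$. We take for $K'$ a large multiple of $n$.

Next, average over the $2^r$ choices of signs, with their product as weight. Among the monomials of degree $r$ in $a$, only $\prod a_k$ survives. We index the signs by the position of $k$ in $J$, so that the weights do not depend on $J$. Multiplying by $\lambda^{m(r+j)}$ and summing over $i\le K$, we express $Z_{J,\zeta}$ to the required accuracy through $2^rm^C$ complex solutions $u[\mathbf q,g]$, with total weight at most $e^{Cn}$.

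The coefficients $\mathbf q$ that occur do not depend on $J$. They have norm at most $2\lambda^{-m}$ and frequencies at most $\lambda^5$. They therefore tend to $0$ in $C^\infty$ as $m\to\infty$, uniformly in $\omega$.

Fix $\mathbf q_*\in\mathcal O$, and put
\[
\mathbf q(z)=(1+z^2)\mathbf q_*+\operatorname{Re}\mathbf q+z\operatorname{Im}\mathbf q,\qquad g(z)=\operatorname{Re}g+z\operatorname{Im}g .
\]
At $z=\ii$ these equal $\mathbf q$ and $g$. There is $\eta=\eta(\mathcal O)\in(0,1/6)$ such that $\mathbf q(z)\in\mathcal O$ and $g(z)\in\mathcal G_m$ for all $z\in[-\eta,\eta]$ and all large $m$. For large $m$, the function $u[\mathbf q(z),g(z)](t_*,x)$ is also holomorphic and bounded by $1$ on $|z|\le\eta^{-3}$.

Extrapolate it to $z=\ii$ from $k$ equally spaced nodes in $[-\eta,\eta]$. The moduli of the Lagrange weights add up to at most $(2e/\eta)^k\le\eta^{-2k}$. The Taylor remainder of order $k$ is at most $2\eta^{3k}$ on $|z|\le1$, so the error is at most $4\eta^k$. Any accuracy $\delta=e^{-Cn}$ is thus reached with $k\le Cn$ nodes. If $m\ge m_0(\mathcal O)$, the total weight is at most $\delta^{-3}$. This proves the lemma.
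\end{proof}

\noindent{\bf Final step: counting.}
For $\mathbf q\in\mathcal O$, define
\[
e_m(\mathbf q)=\inf_\Gamma\ \sup_{g\in\mathcal G_m}\|u[\mathbf q,g]-\Gamma(g)\|_{L^1(\mathcal I\times\T^d)},
\]
where $\Gamma$ runs over the operators of decoder size at most $2^{r/2}$. Put $\epsilon_m=e^{-C_3n}$, where $C_3$ is large and independent of $\mathcal O$. We claim that
\begin{equation}\label{claim}
\sup_{\mathbf q\in\mathcal O}e_m(\mathbf q)>\epsilon_m\qquad\text{for all large }m .
\end{equation}

Suppose that this fails for a large $m$. Given $\omega$, apply Lemma \ref{lem:real}, and choose for each $\mathbf q_i$ an operator $\Gamma_i=\mathcal N_i(\mathbf c_i,\boldsymbol\varphi_i)$ with error at most $2\epsilon_m$. The cube with center $(t_*,x_l)$ and volume $\epsilon_m^{1/2}$ contains a point $\pi_{i,l}$ at which the errors for the $N$ inputs $g_{i,J}$ add up to at most $2N\epsilon_m^{1/2}$. The solutions solve the heat equation with small data and small sources, so they are $\frac12$-H\"older near $t_*$ with constant at most $1$. If $C_3$ is large, \eqref{shatter} therefore gives
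\[
\omega_{J,l}=\operatorname{sign}\sum_iw_i\,\mathcal N_i\big(\mathbf c_i(g_{i,J}),\boldsymbol\varphi_i(\pi_{i,l})\big).
\]
Thus every sign matrix has the form $\operatorname{sign}\mathcal N(\mathbf c_J,\boldsymbol\varphi_l)$, where $\mathbf c_J,\boldsymbol\varphi_l\in\R^P$, the program $\mathcal N$ has $P$ operations, and
\[
P=\lceil2^{3r/2}m^C\rceil .
\]

There are at most $(CP)^{2P}$ such programs. Fix one, and regard the entries of all the $\mathbf c_J$ and $\boldsymbol\varphi_l$ as $2NP$ real variables. By listing the possible states of the ReLU operations, we see that the matrix is determined by the signs of at most $N^2(P+1)2^P$ polynomials of degree at most $2^P$. By Warren's theorem \cite{Wa}, in the form given in \cite{GJ}, $k$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(8e\Delta k)^v$ sign patterns in $\{-1,0,1\}^k$. Taking logarithms, we find
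\[
N^2\le CNP(P+\log N).
\]
This forces $P\ge c\sqrt N=c4^r$, a contradiction. Hence \eqref{claim} holds.

By \eqref{inputs}, an approximation on either input class gives one on $\mathcal G_m$ with the same decoder size. For evolved states, the flow up to time $t_0$ is absorbed into $\mathbf c$. Therefore $e_m(\mathbf q)>\epsilon_m$ implies
\[
P(\mathbf q,\epsilon)>2^{r/2}\ge\exp\big(c(\log\epsilon^{-1})^{\gamma}\big)\qquad\text{for }\epsilon_{m+1}<\epsilon\le\epsilon_m ,
\]
since $r\asymp m^d$ and $\log\epsilon_{m+1}^{-1}\asymp m^{2d+1}$. This proves (i).

The function $e_m$ is continuous on $\mathcal O$, because $u[\mathbf q,g]$ depends continuously on $\mathbf q$, uniformly in $g\in\mathcal G_m$. Since $\mathcal O$ was arbitrary, \eqref{claim} shows that for each $m_1$ the set
\[
\big\{\mathbf q\in\mathcal Q:\ P(\mathbf q,\epsilon_m)\ge\exp\big(c(\log\epsilon_m^{-1})^\gamma\big)\text{ for some }m\ge m_1\big\}
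\]
has dense interior in the Fr\'echet space $\mathcal Q$. The intersection of these sets over $m_1$ is residual, which proves (ii).\qed

\end{document}
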